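# A Short Proof of the Learning Guarantee for Augmentation-Based Representation Learning via One Exponential Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation tells a self-supervised learner which functions are worth representing. Zhai, Liu, Risteski, Kolter and Ravikumar made this precise by bounding the error of a linear probe on an arbitrary encoder in terms of the augmentation complexity and the trace gap. Their proof relies on the theory of localized Gaussian and Rademacher complexities. This work gives a short, self-contained proof that uses no empirical process theory. We write the optimality condition of least squares as a linear form in a sum of i.i.d. tensors, and apply one exponential inequality, which we prove by completing a square. The resulting bound is stronger than the original: it has explicit constants, holds at every confidence level, and has a smaller approximation term. We also restore a noise factor missing from the printed failure probability, without which the statement is false, and we shorten the proof of the companion bound for the near-optimal encoder.

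## 1 Introduction

Contrastive learning (Chen et al., 2020) and masked language modeling (Devlin et al., 2019) both learn from randomly corrupted copies of unlabeled inputs. A theory of these methods should explain how the corruption affects the accuracy of a predictor later fitted on the learned features.

HaoChen et al. (2021) approached this question through the spectrum of an augmentation graph, with finite-sample guarantees that involve the complexity of the encoder class. Zhai et al. (2024a) obtained a guarantee in which no such class appears. Their main theorem applies to any encoder, and splits the prediction error into an approximation term and an estimation term.

Their proof of the estimation bound first treats the inputs as fixed, and then passes from the empirical norm to the population norm. Each step needs its own localized complexity, and together they invoke four results of Wainwright (2019): Theorems 13.13 and 14.1, Lemma 13.22 and Corollary 14.5. Behind these stand Gaussian concentration, symmetrization, the contraction principle and Talagrand's inequality.

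In this work, we prove the theorem without any of these tools.

- **Upstream:** The approximation error is bounded by Ky Fan's principle, as in the original, followed by Cauchy–Schwarz.
- **Downstream:** The least-squares optimality condition says that a certain linear form in a sum of i.i.d. tensors is nonnegative. One exponential inequality bounds all such forms at once, covering the random inputs, the label noise and every target function together.

The exponential inequality is of a known PAC-Bayesian type (Catoni & Giulini, 2017), and its proof uses a standard potential from online learning. Our contribution is the reduction of the theorem to one application of it. Appendix C contains the whole proof, including Ky Fan's principle and the exponential inequality.

## 2 Problem Setup and the Induced RKHS

We use the setting of Zhai et al. (2024a). All Hilbert spaces are real and separable.

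> **Problem.** Let $\tilde x_1,\dots,\tilde x_n$ be i.i.d. from $P_{\mathcal X}$, and let $\tilde y_k=f^*(\tilde x_k)+\nu_k$, where the $\nu_k$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the inputs. The goal is to make $\|\hat f-f^*\|_{P_{\mathcal X}}^2$ small.

### 2.1 The Augmentation Operator: Soft Invariance

An augmentation draws $A\sim p(\cdot\mid x)$ from an input $x$. Let $P_{\mathcal A}$ be the marginal law of $A$. The operator $(\Gamma^*g)(x)=\mathbb E[g(A)\mid x]$ is a contraction from $L^2(P_{\mathcal A})$ to $L^2(P_{\mathcal X})$, with adjoint $(\Gamma f)(a)=\mathbb E[f(X)\mid a]$. Hence the form

$$
\mathcal E(g,g'):=\langle g,g'\rangle_{P_{\mathcal A}}-\langle\Gamma^*g,\Gamma^*g'\rangle_{P_{\mathcal X}}
$$

satisfies $0\le\mathcal E(g,g)\le\|g\|_{P_{\mathcal A}}^2$. Expanding the square shows that $\mathcal E(g,g)=\frac12\mathbb E(g(A)-g(A'))^2$, where $A,A'$ are independent augmentations of the same random input.

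Fix $B>0$ and $\epsilon\in(0,1)$, and put $R:=B/\sqrt{1-\epsilon}$.

> **Assumption 1.** The target belongs to
> $$\mathcal F_B(\Gamma;\epsilon):=\{\Gamma^*g:\ \mathcal E(g,g)\le\epsilon\|g\|_{P_{\mathcal A}}^2,\ \|\Gamma^*g\|_{P_{\mathcal X}}\le B\}.$$

Every such $g$ has $(1-\epsilon)\|g\|_{P_{\mathcal A}}^2\le\|\Gamma^*g\|_{P_{\mathcal X}}^2\le B^2$. Therefore

$$
\|g\|_{P_{\mathcal A}}\le R,\qquad \mathcal E(g,g)\le\epsilon R^2. \tag{1}
$$

### 2.2 The Induced RKHS and Its Spectrum

Let $k_x:=dp(\cdot\mid x)/dP_{\mathcal A}$, so that $(\Gamma^*g)(x)=\langle g,k_x\rangle_{P_{\mathcal A}}$. The **augmentation complexity** is $\kappa:=\operatorname{ess\,sup}_x\|k_x\|_{P_{\mathcal A}}$. It is at least $1$ and is assumed finite. After discarding a null set, every $x$ satisfies $\|k_x\|_{P_{\mathcal A}}\le\kappa$ and $k_x\perp\ker\Gamma^*$ (test against a countable basis of the kernel).

The **induced RKHS** $\mathcal H$ is the range of $\Gamma^*$, with norm $\|f\|_{\mathcal H}=\min\{\|g\|_{P_{\mathcal A}}:\Gamma^*g=f\}$. Thus $\Gamma^*$ maps $(\ker\Gamma^*)^\perp$ isometrically onto $\mathcal H$. With $K_x:=\Gamma^*k_x$, we have

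$$
f(x)=\langle f,K_x\rangle_{\mathcal H},\qquad \|K_x\|_{\mathcal H}\le\kappa,\qquad \|f\|_{P_{\mathcal X}}\le\|f\|_{\mathcal H}. \tag{2}
$$

Since $\kappa<\infty$, the operator $\Gamma^*$ is Hilbert–Schmidt. So $\Gamma\Gamma^*$ has orthonormal eigenfunctions $\phi_i$ with eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots\ge0$, padded with zeros if necessary. Write $S_\lambda(m):=\sum_{i\le m}\lambda_i$.

**Proposition 1 (Fan, 1949).** *If $g_1,\dots,g_m$ are orthonormal in $L^2(P_{\mathcal A})$, where $m\le\infty$, then $\sum_j\|\Gamma^*g_j\|_{P_{\mathcal X}}^2\le S_\lambda(m)$.*

## 3 The Guarantee for an Arbitrary Encoder

Fix an encoder $\hat\Phi=[\hat\phi_1,\dots,\hat\phi_d]$ with $1\le d\le\infty$, chosen independently of the labeled data. Let $U$ be the closed span of its coordinates in $L^2(P_{\mathcal A})$. The probe is fitted on the average encoder $\hat\Psi=\Gamma^*\hat\Phi$, whose closed span in $\mathcal H$ we call $V$.

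> **Definition 1.** The **predictor** $\hat f$ is any minimizer of $\sum_k(\tilde y_k-f(\tilde x_k))^2$ over $V_R:=\{f\in V:\|f\|_{\mathcal H}\le R\}$.

> **Definition 2.** The **ratio trace** of a closed subspace $U'\subseteq L^2(P_{\mathcal A})$ with orthonormal basis $(g_j)$ is $\operatorname{RT}(U'):=\sum_j\|\Gamma^*g_j\|_{P_{\mathcal X}}^2$. The **trace gap** of the encoder is
> $$\tau^2:=\inf_{\{0\}\ne U'\subseteq U}\big[S_\lambda(\dim U'+1)-\operatorname{RT}(U')\big],\qquad\tau\ge0.$$

This is the original definition in coordinate-free form. If $\mathbf G$ and $\mathbf F$ are the $L^2$ Gram matrices of a basis of $U'$ and of its image under $\Gamma^*$, then orthonormalizing gives $\operatorname{RT}(U')=\operatorname{Tr}(\mathbf G^{-1}\mathbf F)$.

> **Theorem 1.** *For each $t>0$, with probability at least $1-e^{-t}$, all $f^*\in\mathcal F_B(\Gamma;\epsilon)$ simultaneously satisfy*
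> $$\|\hat f-f^*\|_{P_{\mathcal X}}^2\le\tau^2(\tau+\sqrt\epsilon)^2R^2+20R(\kappa R+\sigma)\sqrt{\frac{S_\lambda(d)}n}+\frac{40(\kappa R+\sigma)^2t}{n}. \tag{3}$$
> *In particular, if $\tau<1$, then with probability at least*
> $$1-\exp\left(-\frac{\sqrt{2nS_\lambda(d+1)}}{\kappa}\right)-\exp\left(-\frac2\sigma\sqrt{\frac{2n\kappa^2B^2}{1-\epsilon}}\right), \tag{4}$$
> *all $f^*\in\mathcal F_B(\Gamma;\epsilon)$ simultaneously satisfy*
> $$\|\hat f-f^*\|_{P_{\mathcal X}}^2\le\frac{2\tau^2(\tau+\epsilon)B^2}{(1-\tau^2)(1-\epsilon)}+\frac{250\,\kappa(B^2+\sigma B)}{1-\epsilon}\sqrt{\frac{S_\lambda(d+1)}n}. \tag{5}$$

*Remark.* Eqns. (4) and (5) are Theorem 1 of Zhai et al. (2024a), with $c_0=250$, $c_1=c_2=1$, and their factor $9$ lowered to $2$. There is one correction. The factor $2/\sigma$ in Eqn. (4) is exactly what their proof produces, but it is absent from their printed statement. We obtain the printed statement unchanged whenever $\sigma\le2\max\{1,\kappa^2R\}$. For unrestricted $\sigma$ the printed statement is false, as Appendix A shows.

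➢ **Proof Sketch of Theorem 1:** Eqn. (3) is the sum of the following two bounds.

**Lemma 2 (Estimation error).** *For each $t>0$, with probability at least $1-e^{-t}$, all $f^*$ with $\|f^*\|_{\mathcal H}\le R$ and all $f_0\in V_R$ satisfy*

$$
\|\hat f-f^*\|_{P_{\mathcal X}}^2\le\|f_0-f^*\|_{P_{\mathcal X}}^2+20R(\kappa R+\sigma)\sqrt{\frac{S_\lambda(d)}n}+\frac{40(\kappa R+\sigma)^2t}n.
$$

**Lemma 3 (Approximation error).** *For each $f^*\in\mathcal F_B(\Gamma;\epsilon)$, some $f_0\in V_R$ has $\|f_0-f^*\|_{P_{\mathcal X}}\le\tau(\tau+\sqrt\epsilon)R$.*

The only concentration result needed for Lemma 2 is the following.

**Lemma 4 (Exponential inequality).** *Let $\zeta,\zeta_1,\dots,\zeta_n$ be i.i.d. vectors in a Hilbert space with $\mathbb Ee^{\|\zeta\|^2}<\infty$, and set*

$$
\Lambda(w):=\log\mathbb E\exp\big(\langle w,\zeta\rangle+\tfrac12\|\zeta\|^2\big).
$$

*For each $t>0$, with probability at least $1-e^{-t}$,*

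$$
\sum_{k=1}^n\langle w,\zeta_k\rangle\le n\Lambda(w)+\tfrac12\|w\|^2+t\qquad\text{for all }w.
$$

We apply it to a tensor $w$ built from $h=\hat f-f_0$ and $u=\hat f-f^*$. Optimality of $\hat f$ makes the left side nonnegative. Up to a trace term, a Taylor expansion bounds $\Lambda(w)$ by a multiple of

$$
\|h\|_{P_{\mathcal X}}^2-2\langle h,u\rangle_{P_{\mathcal X}}=\|f_0-f^*\|_{P_{\mathcal X}}^2-\|\hat f-f^*\|_{P_{\mathcal X}}^2.
$$

Rearranging gives Lemma 2.

## 4 The Guarantee for the Near-Optimal Encoder

Zhai et al. (2024a, Theorem 2) also bound the trace gap of one particular encoder. Theorem 1 does not depend on this result. We include it so that both of their guarantees are covered.

Given i.i.d. unlabeled inputs $x_1,\dots,x_N$, let $\hat P_{\mathcal X}$ be their empirical law and let $\hat P_{\mathcal A}:=\frac1N\sum_kp(\cdot\mid x_k)$. The empirical counterpart of $\Gamma$ is

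$$
(\bar\Gamma f)(a):=\frac{\sum_kf(x_k)p(a\mid x_k)}{\sum_kp(a\mid x_k)},\qquad 0/0:=0.
$$

Let $\bar\lambda_1\ge\bar\lambda_2\ge\cdots$ be the eigenvalues of $\bar\Gamma\Gamma^*$, with eigenfunctions $\bar\phi_i$ orthonormal in $L^2(\hat P_{\mathcal A})$.

> **Theorem 2.** *Let $\hat\Phi=[\bar\phi_1,\dots,\bar\phi_d]$, and let $\gamma_{\mathbf G}$ be the condition number of its Gram matrix in $L^2(P_{\mathcal A})$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
> $$\tau^2\le S_\lambda(d+1)-\operatorname{RT}(U)\le\lambda_{d+1}+\left(2+\sqrt{2\log\tfrac2\delta}\right)\frac{(\lambda_d^{-1}+\bar\lambda_d^{-1}\gamma_{\mathbf G}^{1/2}+2)\kappa^2d}{\sqrt N}.$$

➢ **Proof Sketch of Theorem 2:** We keep the original plan, which compares empirical and population ratio traces on spaces of bounded functions. Choosing a basis that is orthogonal for both measures turns the comparison into a scalar estimate, which then serves for both eigenspaces. Appendix D gives the details.

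## 5 Conclusion

The guarantee for an arbitrary encoder follows from Ky Fan's principle, the optimality condition of least squares, and one exponential inequality. The proof never compares the empirical and population norms, which is why Lemma 2 has leading constant $1$ where the original has $9$.

**Limitations and open problems.** We have not optimized the constants. The estimation term uses only a trace, so it does not capture the faster rates possible under eigenvalue decay. It would be interesting to obtain those rates by an equally short argument. As in the original theorem, $\kappa$ can be exponentially large in the input dimension.

## A Discussion

**Where does the factor $2/\sigma$ come from?** The original proof bounds the failure probability due to noise by $\exp(-n\delta_n^2/(2\sigma^2))$, where $\delta_n^2=2\sigma\sqrt{8\kappa^2R^2/n}$. Substituting gives the last term of Eqn. (4).

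**Can it be dropped for all $\sigma$?** It cannot, whatever positive constants $c_0,c_1,c_2$ are chosen. Let $A$ be independent of $X$, and take $d=1$ and $\hat\Phi\equiv1$. Then $\mathcal H$ consists of the constants, $\kappa=S_\lambda(2)=1$ and $\tau=0$. Fix $\epsilon$, and set

$$
B=1,\qquad f^*=0,\qquad a=\frac{1-\epsilon}{2c_0},\qquad \sigma=a\sqrt n.
$$

The predictor is the mean of the noise, an $\mathcal N(0,a^2)$ variable, clipped to $[-R,R]$. Since $R\ge1$, its error is at least $1$ with a positive probability that does not depend on $n$. However, the printed error bound $c_0(1+\sigma)/((1-\epsilon)\sqrt n)$ tends to $1/2$, and the printed failure probability $c_1e^{-c_2\sqrt{2n}}+e^{-\sqrt{2n/(1-\epsilon)}}$ tends to $0$.

**In what sense is the bound uniform over targets?** One draw of the inputs and the noise determines labels, and hence a predictor, for every $f^*$. Our good event depends only on that draw, so the quantifier over $f^*$ lies inside the probability. This is the form stated in Lemma 2 of Zhai et al. (2024a). Their argument uses a function class that depends on $f^*$, so as written it treats one target at a time.

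## B Related Work

### B.1 Guarantees for Augmentation-Based Representations

The setting, the trace gap, the two-term decomposition, and the use of Ky Fan's principle on the residual all come from Zhai et al. (2024a). They in turn build on HaoChen et al. (2021) and Johnson et al. (2023). Zhai (2025) and Zhai et al. (2025) carry the ratio trace and the trace gap over to general context variables. Zhai et al. (2024b) study related ridge estimators, whose estimation error they bound through Fischer & Steinwart (2020). We know of no earlier elementary proof of Theorem 1.

### B.2 Constrained Least Squares and Exponential Inequalities

Page & Grünewälder (2017) analyze least squares over an RKHS ball using symmetrization, contraction and Talagrand's inequality. Absorbing a variance term into the curvature of the square loss, as we do in Eqn. (7), is the idea behind offset complexities (Liang et al., 2015; Kanade et al., 2022).

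We do not claim Lemma 4 as new. In finite dimensions it follows from the PAC-Bayesian inequality with prior $\mathcal N(0,I)$ and posteriors $\mathcal N(w,I)$, together with Jensen's inequality. Catoni & Giulini (2017) use such perturbations for vectors and matrices, and they also regard matrices as vectors under the Hilbert–Schmidt inner product.

Our proof of the lemma uses the potential of follow-the-regularized-leader, which works unchanged in infinite dimensions. Kakade et al. (2008) bound the complexity of linear classes through strong convexity in a similar way. Rakhlin & Sridharan (2015) and Lugosi & Neu (2023) derive tail bounds and generalization bounds from regret inequalities.

## C Proofs for Sections 2 and 3

### C.1 Approximation Error

**Proof of Proposition 1.** Put $a_i:=\sum_j\langle g_j,\phi_i\rangle_{P_{\mathcal A}}^2$, so that $\sum_j\|\Gamma^*g_j\|_{P_{\mathcal X}}^2=\sum_i\lambda_ia_i$. Bessel's inequality gives $0\le a_i\le1$ and $\sum_ia_i\le m$. This settles the case $m=\infty$. For finite $m$,

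$$
\sum_i\lambda_ia_i\le m\lambda_m+\sum_i(\lambda_i-\lambda_m)a_i\le m\lambda_m+\sum_{i\le m}(\lambda_i-\lambda_m)=S_\lambda(m).\qquad\blacksquare
$$

**Proof of Lemma 3.** Write $f^*=\Gamma^*g$ with $g$ as in Eqn. (1). Let $g_0$ be the orthogonal projection of $g$ onto $U$, and set $r:=g-g_0$ and $f_0:=\Gamma^*g_0$. Then $f_0\in V_R$ and $f^*-f_0=\Gamma^*r$. We may assume $r\ne0$.

Append $r/\|r\|_{P_{\mathcal A}}$ to an orthonormal basis of any $U'\subseteq U$ and apply Proposition 1. Taking the infimum over $U'$ gives

$$
\|\Gamma^*r\|_{P_{\mathcal X}}\le\tau\|r\|_{P_{\mathcal A}}.
$$

By Cauchy–Schwarz and Eqn. (1),

$$
\|r\|_{P_{\mathcal A}}^2=\langle r,g\rangle_{P_{\mathcal A}}=\langle\Gamma^*r,\Gamma^*g\rangle_{P_{\mathcal X}}+\mathcal E(r,g)\le\tau\|r\|_{P_{\mathcal A}}R+\|r\|_{P_{\mathcal A}}\sqrt\epsilon R.
$$

So $\|r\|_{P_{\mathcal A}}\le(\tau+\sqrt\epsilon)R$, and the claim follows. $\blacksquare$

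### C.2 The Exponential Inequality

**Proof of Lemma 4.** The function $\Lambda$ is finite and continuous by dominated convergence, and convex by Hölder's inequality. For $k\ge0$, define

$$
F_k(s):=\max_w\big\{\langle w,s\rangle-k\Lambda(w)-\tfrac12\|w\|^2\big\}.
$$

Fix $k\ge1$ and $s$. The objective is continuous and $1$-strongly concave. Hence it has a maximizer $v$, and its value at any $w$ is at most $F_k(s)-\frac12\|w-v\|^2$. Completing the square, for every $z$,

$$
F_k(s+z)\le F_k(s)+\max_w\big\{\langle w,z\rangle-\tfrac12\|w-v\|^2\big\}=F_k(s)+\langle v,z\rangle+\tfrac12\|z\|^2.
$$

Therefore

$$
\mathbb Ee^{F_k(s+\zeta)}\le e^{F_k(s)+\Lambda(v)}\le e^{F_{k-1}(s)},
$$

where the last step takes $w=v$ in the definition of $F_{k-1}(s)$. Integrating out $\zeta_n,\dots,\zeta_1$ in turn gives $\mathbb Ee^{F_n(\zeta_1+\dots+\zeta_n)}\le e^{F_0(0)}=1$. By Markov's inequality, $F_n(\zeta_1+\dots+\zeta_n)\le t$ with probability at least $1-e^{-t}$, which is the claim. $\blacksquare$

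### C.3 Estimation Error

**Proof of Lemma 2.** Let $S:=S_\lambda(d)\ge1$, and let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $V$. An orthonormal basis of $V$ has the form $(\Gamma^*g_j)$, with at most $d$ orthonormal functions $g_j$. So Eqn. (2) and Proposition 1 give, for $X\sim P_{\mathcal X}$,

$$
\mathbb E\|\Pi K_X\|_{\mathcal H}^2=\sum_j\|\Gamma^*g_j\|_{P_{\mathcal X}}^2\le S. \tag{6}
$$

Dividing the functions, the labels and $\sigma$ by $R$, we may assume $R=1$. Set

$$
M:=\kappa+\sigma,\qquad\theta:=\frac1{20M^2},\qquad\alpha:=\frac2{M\sqrt{nS}}.
$$

By Eqn. (2), the prediction error never exceeds $4$. We may therefore assume $20M\sqrt{S/n}\le4$, which implies $\alpha M^2\le1$.

*Step 1: Linearize.* Let $\nu\sim\mathcal N(0,\sigma^2)$ be independent of $X$. Fix $h\in V$ and $u\in\mathcal H$ with $\|h\|_{\mathcal H},\|u\|_{\mathcal H}\le2$. In the Hilbert space $V\otimes(\mathcal H\oplus\mathbb R)$, define

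$$
\zeta:=\sqrt{\theta\alpha}\;\Pi K_X\otimes(K_X,\nu),\qquad w:=\sqrt{\theta/\alpha}\;h\otimes(-u,1).
$$

Then $\|w\|^2\le20\theta/\alpha$, and

$$
\ell:=\langle w,\zeta\rangle=\theta\,h(X)\big(\nu-u(X)\big).
$$

*Step 2: Bound $\Lambda(w)$.* Put $q:=\frac12\|\zeta\|^2$ and $Y:=\max\{1,|\nu|/\sigma\}$. Eqn. (2) gives

$$
|\ell|\le2\theta MY|h(X)|\le\frac Y5,\qquad q\le\tfrac12\theta\alpha M^2Y^2\|\Pi K_X\|_{\mathcal H}^2\le\frac{Y^2}{40}.
$$

In particular $\mathbb Ee^{\|\zeta\|^2}<\infty$ and $|\ell|+q\le Y^2/4$. By $1-e^{-q}\le q$ and Taylor's theorem,

$$
e^{\ell+q}\le e^\ell+qe^{\ell+q}\le1+\ell+\big(\tfrac12\ell^2+q\big)e^{Y^2/4}.
$$

The variable $Y$ is independent of $X$, and a Gaussian integral gives $\mathbb E[Y^2e^{Y^2/4}]\le e^{1/4}+2^{3/2}<5$. Take expectations, using the first bound on each of $|\ell|$ and $q$, Eqn. (6), and $\log x\le x-1$. Since $10\theta M^2=\frac12$, we obtain

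$$
\begin{aligned}
\Lambda(w)&\le-\theta\langle h,u\rangle_{P_{\mathcal X}}+10\theta^2M^2\|h\|_{P_{\mathcal X}}^2+\tfrac52\theta\alpha M^2S\\
&=\frac\theta2\Big(\|h-u\|_{P_{\mathcal X}}^2-\|u\|_{P_{\mathcal X}}^2+5\alpha M^2S\Big).
\end{aligned} \tag{7}
$$

*Step 3: Use optimality.* Let $\zeta_k$ be the copy of $\zeta$ built from $(\tilde x_k,\nu_k)$, and work on the event of Lemma 4. This event involves neither $f^*$ nor $f_0$. It covers every $w$, and Eqn. (7) is a deterministic bound, so we may now choose $h=\hat f-f_0$ and $u=\hat f-f^*$.

Since $V_R$ is convex, the derivative of the empirical loss at $\hat f$ in the direction $f_0-\hat f$ is nonnegative. That is,

$$
0\le\theta\sum_kh(\tilde x_k)\big(\tilde y_k-\hat f(\tilde x_k)\big)=\sum_k\langle w,\zeta_k\rangle\le n\Lambda(w)+\frac{10\theta}\alpha+t.
$$

Insert Eqn. (7) and divide by $n\theta/2$:

$$
\|\hat f-f^*\|_{P_{\mathcal X}}^2-\|f_0-f^*\|_{P_{\mathcal X}}^2\le5\alpha M^2S+\frac{20}{n\alpha}+\frac{2t}{n\theta}=20M\sqrt{\frac Sn}+\frac{40M^2t}n.\qquad\blacksquare
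$$

### C.4 Proof of Theorem 1

By Eqn. (1), every target has $\|f^*\|_{\mathcal H}\le R$. Lemmas 2 and 3 therefore give Eqn. (3).

For the second assertion, let $S':=S_\lambda(d+1)$ and choose

$$
t=\sqrt{2nS'}\,\min\left\{\frac1\kappa,\ \frac{2\kappa R}\sigma\right\}.
$$

Since $S'\ge1$, the probability $1-e^{-t}$ is at least the quantity in Eqn. (4). If $\sigma\le2\kappa^2R$, then the minimum equals $1/\kappa$, and the last term of Eqn. (4) can be omitted. Next,

$$
\frac{(\kappa R+\sigma)^2t}n\le\frac{2(\kappa^2R^2+\sigma^2)t}n\le4\sqrt2\,\kappa(R^2+\sigma R)\sqrt{\frac{S'}n}.
$$

Because $\kappa\ge1$ and $20+160\sqrt2<250$, the last two terms of Eqn. (3) sum to at most $250\,\kappa(R^2+\sigma R)\sqrt{S'/n}$. Finally, for $\tau<1$,

$$
R^2+\sigma R\le\frac{B^2+\sigma B}{1-\epsilon},\qquad(\tau+\sqrt\epsilon)^2\le2(\tau^2+\epsilon)\le\frac{2(\tau+\epsilon)}{1-\tau^2}.
$$

This proves Eqn. (5). $\blacksquare$

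## D Proof for Section 4

**Proof of Theorem 2.** The first inequality holds by the definition of $\tau$. The second is vacuous unless $\lambda_d,\bar\lambda_d>0$. Put $\eta:=(2+\sqrt{2\log(2/\delta)})\kappa^2/\sqrt N$.

We use the inequality of McDiarmid (1989). It says that if a function of $N$ independent variables changes by at most $c$ when one variable is replaced, then it exceeds its mean by more than $c\sqrt{Nt/2}$ with probability at most $e^{-t}$.

For i.i.d. Hilbert space vectors of norm at most $b$, the distance from the sample mean to the mean has expectation at most $b/\sqrt N$ (compute its second moment), and we can take $c=2b/N$. Apply this to the vectors $K_{x_k}$ and to $K_{x_k}\otimes K_{x_k}$, with $t=\log(2/\delta)$. Writing $\hat{\mathbb E}$ for the mean under $\hat P_{\mathcal X}$, with probability at least $1-\delta$ every $f\in\mathcal H$ satisfies

$$
|\hat{\mathbb E}f-\mathbb Ef|\le\frac\eta\kappa\|f\|_{\mathcal H},\qquad|\hat{\mathbb E}f^2-\mathbb Ef^2|\le\eta\|f\|_{\mathcal H}^2. \tag{8}
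$$

Let $U'$ be any $d$-dimensional space on which $\|g\|_\infty\le\kappa L\|g\|_{P_{\mathcal A}}$. Choose a basis $(g_j)$ that is orthonormal under $P_{\mathcal A}$ and orthogonal under $\hat P_{\mathcal A}$. Set

$$
a_j:=\|\Gamma^*g_j\|_{\hat P_{\mathcal X}}^2,\qquad b_j:=\|g_j\|_{\hat P_{\mathcal A}}^2,
$$

so that $a_j\le b_j$ by Jensen's inequality. The first bound in Eqn. (8), with $f=\Gamma^*(g_j^2)$, gives $|b_j-1|\le\eta L$. The second, with $f=\Gamma^*g_j$, then gives (with $0/0=0$)

$$
\left|\frac{a_j}{b_j}-\|\Gamma^*g_j\|_{P_{\mathcal X}}^2\right|\le\frac{a_j}{b_j}|1-b_j|+\eta\le\eta(L+1).
$$

The sum $\sum_ja_j/b_j$ is the ratio trace $\widehat{\operatorname{RT}}(U')$ under the empirical measures. Hence

$$
|\widehat{\operatorname{RT}}(U')-\operatorname{RT}(U')|\le\eta d(L+1). \tag{9}
$$

Any $g=\sum_{i\le d}c_i\bar\phi_i\in U$ equals $\bar\Gamma\Gamma^*g'$, where $g'=\sum_{i\le d}c_i\bar\lambda_i^{-1}\bar\phi_i$. Since $\bar\Gamma$ does not increase the supremum norm,

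$$
\|g\|_\infty\le\kappa\|g'\|_{P_{\mathcal A}}\le\kappa\bar\lambda_d^{-1}\gamma_{\mathbf G}^{1/2}\|g\|_{P_{\mathcal A}}.
$$

So Eqn. (9) applies to $U$ with $L=\bar\lambda_d^{-1}\gamma_{\mathbf G}^{1/2}$. The same argument with $\Gamma$ in place of $\bar\Gamma$ shows that it applies to $U^*:=\operatorname{span}(\phi_1,\dots,\phi_d)$ with $L=\lambda_d^{-1}$.

Proposition 1 for the empirical measures gives $\widehat{\operatorname{RT}}(U^*)\le\sum_{i\le d}\bar\lambda_i=\widehat{\operatorname{RT}}(U)$. Since $\operatorname{RT}(U^*)=S_\lambda(d)$, two applications of Eqn. (9) yield

$$
S_\lambda(d)-\operatorname{RT}(U)\le\eta d\big(\lambda_d^{-1}+\bar\lambda_d^{-1}\gamma_{\mathbf G}^{1/2}+2\big).
$$

Adding $\lambda_{d+1}$ to both sides completes the proof. $\blacksquare$
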